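\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\lJ}{\underline{J}}
\newcommand{\lN}{\underline{N}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\recall}{\mathrm{recall}}
\newcommand{\markov}{\mathrm{Markov}}

\title{\bf Zero-Sum Mean-Field Team Games:\\
A Short Proof and a Correction of the Performance Guarantee}
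\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Afshari and Tsiotras consider finite-horizon zero-sum games between two
large teams, with finite state and action spaces and Lipschitz data. Their main
theorem says that a max-min strategy of the infinite-population game is
$\mathcal O(\lN^{-1/2})$-optimal in the finite game, where $\lN$ is the smaller
team size and teammates may use different strategies. Their proof measures
optimality against the finite-population value given by backward recursion on
joint states. We derive this guarantee, under the same hypotheses and with
smaller constants, from two short estimates and one telescoping sum. Their
printed statement instead uses the max-min value over Markov strategies, and a
two-state example shows that in this reading the theorem is false. It is true
if the infinite-population game has a value. With one further lemma, we show
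that it is also true, at the same rate, if the agents remember past empirical
distributions.
\end{abstract}

\section{Introduction}

When two large teams compete, it is natural to solve the game between two
infinite populations and to give the resulting strategy to every member of a
team. \citet{guan} ask how much is lost by doing so. Their main result,
Theorem~4, concerns finite-horizon games with finite state and action spaces
and Lipschitz dynamics and rewards. It asserts that the strategy $\alpha^*$
obtained in this way for the maximizing Blue team satisfies
\begin{equation}\label{eq:source}
 \lJ^{N*}\;\ge\;\min_{\psi}J(\alpha^*,\psi)\;\ge\;
 \lJ^{N*}-\mathcal O\big(\lN^{-1/2}\big).
\end{equation}
Here $J$ is the payoff of the finite game, $\lJ^{N*}$ is its lower value,
$\lN$ is the size of the smaller team, and $\psi$ ranges over the strategies of
the minimizing Red team, identical across agents or not.

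A proof has to deal with two difficulties.
\begin{enumerate}
 \item Strategies can be discontinuous in the empirical distributions, so the
 finite and infinite systems need not follow nearby trajectories.
 \item An upper bound on $\lJ^{N*}$ calls for a Red reply to every
 non-identical Blue strategy, and this reply may use only what Red knows.
\end{enumerate}
The first is resolved by following the infinite-population value function along
the trajectory of the finite system. The second determines in which sense
\eqref{eq:source} is true.

\subsection{Main Contributions}

The symbol $\lJ^{N*}$ has two meanings in \citep{guan}. It is defined, in
equation~(10) there, as a max-min over \emph{Markov} strategies, in which an
agent sees only its own current state and the current empirical distributions.
With this definition the left inequality in \eqref{eq:source} is immediate. In
the proof of the right inequality (Lemma~6 there), it is taken to satisfy a
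backward recursion on the joint state of all agents. These two quantities are
different. Under the hypotheses of \citep{guan}, we obtain the following.

\paragraph{A short proof.}
Theorem~\ref{thm:main} gives both inequalities in \eqref{eq:source}, each with
the meaning of $\lJ^{N*}$ used in its original proof. The guarantee holds even
against a Red team that observes the entire history, and its constant is
explicit and smaller than the original one. The whole argument is in
Sections~\ref{sec:error}--\ref{sec:guarantee} and quotes no result from
\citep{guan}.

\paragraph{A correction.}
We do not prove \eqref{eq:source} with the Markov definition on both sides,
because that statement is false. In Proposition~\ref{prop:example}, every
identical Markov Blue strategy loses at least $1/2-\lN^{-1/2}$. There are two
repairs that keep the game decentralized. The Markov statement holds when the
upper and lower infinite-population values agree
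(Corollary~\ref{cor:markov}). Without that condition, \eqref{eq:source} holds
when the agents have recall (Theorem~\ref{thm:recall}). Only this last result
needs the appendix.

\subsection{Related Work}

\paragraph{Mean-field team games.}
The model and the coordinator game are those of \citet{guan}, who build on
mean-field sharing \citep{arabneydi} and the common-information approach
\citep{nayyar}. We keep three of their ideas: averaging the policies of the
agents at a state, bounding fluctuations by a second moment, and perturbing the
mean-field dynamics with the policy held fixed (their Lemmas~3, 7 and~12). We
dispense with the reachability analysis on which their proof rests. This
includes the convex-hull description of reachable sets, their Hausdorff
continuity, and the continuity of max-min values over varying sets (their
Proposition~3 and Lemmas~2, 4, 9--11 and~13). One identity replaces the two
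inductions in their Lemmas~5 and~6.

We know of no earlier proof of the guarantee other than theirs.
\citet{subramanian} and \citet{shao} construct approximate equilibria of
general-sum games among teams, starting from an equilibrium of the limit game.
\citet[Theorem~3.1]{jeloka} state a variant of \eqref{eq:source} for an
identical strategy optimized in the finite game. That variant uses the Markov
definition, so Proposition~\ref{prop:example} applies to it as well.

\paragraph{Dynamic programming.}
Our tools are standard. The non-expansiveness of the value operator of a game
goes back to \citet{shapley}. The telescoping sum is the usual verification
argument, known in reinforcement learning as the performance difference lemma
\citep{kakade}. For a single team, \citet{motte} likewise obtain convergence
rates by comparing Bellman operators instead of trajectories.

\paragraph{Concealed correlation.}
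In repeated games, a team can raise its max-min payoff by creating correlation
that its opponent cannot observe \citep{gossner} or cannot remember
\citep{bavly}. Our counterexample is an instance of this phenomenon, in which
the shared random bit is stored in the assignment of agents to states.

\subsection{Road Map}
\begin{enumerate}
 \item Sections~\ref{sec:formulation}--\ref{sec:coordinator} define the finite
 game, its mean-field dynamics and the strategy $\alpha^*$.
 \item Section~\ref{sec:main} contains the short proof, followed by the two
 decentralized versions.
 \item Section~\ref{sec:example} gives the counterexample, and
 Appendix~\ref{sec:appendix} treats strategies with recall.
\end{enumerate}

\subsection{Notations}
For a finite set $S$, let $\Pm(S)$ be the simplex of distributions on $S$. For
pairs of distributions $z=(\mu,\nu)$ and $z'=(\mu',\nu')$, the sum of the two
total variation distances is
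\[
 d(z,z')=\tfrac12\|\mu-\mu'\|_1+\tfrac12\|\nu-\nu'\|_1 .
\]

\section{Problem Formulation}\label{sec:formulation}

The Blue team has $N_1$ agents with finite state and action spaces $\X$ and
$\U$. The Red team has $N_2$ agents with finite state and action spaces $\Y$
and $\V$. Put $\lN=\min\{N_1,N_2\}$. At time $t\in\{0,\dots,T\}$, Blue agent
$i$ is in state $X_{i,t}$ and Red agent $j$ is in state $Y_{j,t}$. The pair of
empirical distributions is $Z_t=(\mu_t,\nu_t)$, where
\[
 \mu_t(x)=\frac{|\{i:X_{i,t}=x\}|}{N_1},\qquad
 \nu_t(y)=\frac{|\{j:Y_{j,t}=y\}|}{N_2}.
\]
We fix an arbitrary initial joint state $(\bx_0,\by_0)$, with empirical
distributions $z_0$.

\subsection{Dynamics}
Given the past and the current actions, all agents move independently. A Blue
agent in state $x$ that takes action $u$ moves according to
$f_t(\cdot|x,u,Z_t)$. A Red agent in state $y$ that takes action $v$ moves
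according to $g_t(\cdot|y,v,Z_t)$.

\begin{assumption}\label{as:dynamics}
For all $t<T$, all $x,u,y,v$, and all $z,z'\in\Pm(\X)\times\Pm(\Y)$,
\begin{align*}
 \|f_t(\cdot|x,u,z)-f_t(\cdot|x,u,z')\|_1&\le L_{f_t}\,d(z,z'),\\
 \|g_t(\cdot|y,v,z)-g_t(\cdot|y,v,z')\|_1&\le L_{g_t}\,d(z,z').
\end{align*}
\end{assumption}

\subsection{Reward Structure}
At each time $t\le T$, Red pays Blue the amount $r_t(Z_t)$.

\begin{assumption}\label{as:reward}
For all $t\le T$ and all $z,z'$, we have $|r_t(z)-r_t(z')|\le L_r\,d(z,z')$.
\end{assumption}

These are the two assumptions of \citep{guan}, and they are in force
throughout. As there, $f_t$, $g_t$ and $r_t$ may depend on the ratio of the
team sizes. Our error bounds involve them only through the Lipschitz constants.

\subsection{Information Structure}
The \emph{history} at time $t$ consists of all states up to time $t$ and all
actions before time $t$. A strategy of an agent maps the part of the history
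that it observes to a distribution on its actions. Given the history, the
agents draw their actions independently. A team strategy lists one strategy per
agent, and it is \emph{identical} if these coincide. We consider three
information structures.
\begin{itemize}
 \item \emph{Markov}: an agent observes its own current state and $Z_t$.
 \item \emph{Recall}: an agent observes its own states and past actions, and
 $H_t=(Z_0,\dots,Z_t)$.
 \item \emph{Full}: an agent observes the history.
\end{itemize}
For a structure $I$, let $\Phi^I$ and $\Psi^I$ be the sets of Blue and Red team
strategies, not necessarily identical. Thus
$\Phi^\markov\subseteq\Phi^\recall\subseteq\Phi^\full$, and likewise for Red.

\subsection{Optimization Problem}
The payoff and the lower value under the structure $I$ are
\[
 J(\phi,\psi)=\E_{\phi,\psi}\sum_{t=0}^T r_t(Z_t),\qquad
 \lJ^I=\max_{\phi\in\Phi^I}\ \min_{\psi\in\Psi^I}J(\phi,\psi).
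\]
The extrema are attained because $J$ is a polynomial in finitely many action
probabilities. The value defined in \citep{guan} is $\lJ^\markov$. The value
used in their Lemma~6 is given by the recursion $W_T(\bx,\by)=r_T(z)$ and
\begin{equation}\label{eq:W}
 W_t(\bx,\by)=r_t(z)+\max_{p\in\Pm(\U)^{N_1}}\ \min_{q\in\Pm(\V)^{N_2}}
 \E_{p,q}\big[W_{t+1}(\mathbf X_{t+1},\mathbf Y_{t+1})\,\big|\,\bx,\by\big],
\end{equation}
where $z$ is the pair of empirical distributions of $(\bx,\by)$. (At a fixed
joint state, a team policy is just a list of action distributions.) Write
$W_0=W_0(\bx_0,\by_0)$. Then
\[
 W_0=\lJ^\full .
\]
Indeed, Blue secures $W_0$ by always playing a maximizer in \eqref{eq:W}.
Against any given $\phi$, Red can compute the current list $p$ from the
history, and holds Blue to $W_0$ by always playing a minimizer against $p$.

\section{Mean-Field Approximation}

A \emph{local policy} assigns an action distribution to each state. We write
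$\pi\in\Pm(\U)^{\X}$ for Blue and $\sigma\in\Pm(\V)^{\Y}$ for Red. Under these
policies, two infinite populations move from $z=(\mu,\nu)$ to
$\Gamma_t(z,\pi,\sigma)=\big(F_t(z,\pi),G_t(z,\sigma)\big)$, where
\[
 F_t(z,\pi)=\sum_{x,u}\mu(x)\pi(u|x)f_t(\cdot|x,u,z),\qquad
 G_t(z,\sigma)=\sum_{y,v}\nu(y)\sigma(v|y)g_t(\cdot|y,v,z).
\]
The values of $\pi$ and $\sigma$ at unoccupied states do not affect $\Gamma_t$.

\section{Zero-Sum Game Between Coordinators}\label{sec:coordinator}

In the infinite-population game, each team has a coordinator who sees $z$ and
chooses a local policy. The lower value is given by $V_T=r_T$ and
\begin{equation}\label{eq:V}
 V_t(z)=r_t(z)+\max_\pi\min_\sigma V_{t+1}\big(\Gamma_t(z,\pi,\sigma)\big).
\end{equation}
Lemma~\ref{lem:lipschitz} confirms that the extrema are attained. The upper
value $\overline V_t$ is defined in the same way, with $\min_\sigma\max_\pi$.

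Let $\alpha^*_t(z)$ be any maximizer in \eqref{eq:V}; no regularity in $z$ is
required. We also write $\alpha^*$ for the identical Markov strategy in which a
Blue agent in state $x$ draws its action from $\alpha^*_t(Z_t)(\cdot|x)$.
Define the \emph{advantage}
\[
 A_t(z,\pi,\sigma)=r_t(z)+V_{t+1}\big(\Gamma_t(z,\pi,\sigma)\big)-V_t(z),
\]
and let $b_t(z,\pi)$ minimize it over $\sigma$. Then \eqref{eq:V} says that
\begin{equation}\label{eq:signs}
 A_t\big(z,\pi,b_t(z,\pi)\big)\;\le\;0\;\le\;A_t\big(z,\alpha^*_t(z),\sigma\big)
 \qquad\text{for all }z,\pi,\sigma.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Approximation Error}\label{sec:error}

Consider any $\phi\in\Phi^\full$ and $\psi\in\Psi^\full$. Let $p_{i,t}$ be the
action distribution of Blue agent $i$ at time $t$, which is a function of the
history. Let $\bar\pi_t(\cdot|x)$ be the average of $p_{i,t}$ over the agents
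in state $x$, or the uniform distribution if there are none. Define
$\bar\sigma_t$ in the same way for Red.

\begin{lemma}\label{lem:error}
For every $t<T$,
\[
 \E\,d\big(Z_{t+1},\Gamma_t(Z_t,\bar\pi_t,\bar\sigma_t)\big)\le
 \delta:=\tfrac12\sqrt{|\X|/N_1}+\tfrac12\sqrt{|\Y|/N_2}.
\]
\end{lemma}

\begin{proof}
Condition on the history at time $t$. Then $\mu_{t+1}(x')$ is an average of
$N_1$ independent indicators, with mean
\begin{equation}\label{eq:mean}
 \bar\mu(x')=\frac1{N_1}\sum_{i,u}p_{i,t}(u)f_t(x'|X_{i,t},u,Z_t)
 =F_t(Z_t,\bar\pi_t)(x')
\end{equation}
and hence with variance at most $\bar\mu(x')/N_1$. By Cauchy--Schwarz, the mean
of $\|\mu_{t+1}-\bar\mu\|_1$ is at most
$\sum_{x'}\sqrt{\bar\mu(x')/N_1}\le\sqrt{|\X|/N_1}$. The same argument applies
to Red.
\end{proof}

\subsection{Lipschitz Continuity of the Value Function}

Put $\kappa_t=1+\frac12(L_{f_t}+L_{g_t})$, and define $L_T=L_r$ and
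$L_t=L_r+\kappa_tL_{t+1}$.

\begin{lemma}\label{lem:lipschitz}
The function $V_t$ is well defined and $L_t$-Lipschitz with respect to $d$.
\end{lemma}

\begin{proof}
Changing first the weights $\mu(x)$ and then the kernel gives
\[
 \|F_t(z,\pi)-F_t(z',\pi)\|_1\le\|\mu-\mu'\|_1+L_{f_t}\,d(z,z'),
\]
and similarly for $G_t$. So $\Gamma_t(\cdot,\pi,\sigma)$ is
$\kappa_t$-Lipschitz. The claim holds for $V_T=r_T$. If it holds for $V_{t+1}$,
then $V_{t+1}(\Gamma_t(z,\pi,\sigma))$ is continuous on the compact set of
pairs $(\pi,\sigma)$ and is $\kappa_tL_{t+1}$-Lipschitz in $z$. Maxima and
minima over fixed sets preserve a common Lipschitz constant, so the claim holds
for $V_t$.
\end{proof}

\subsection{Performance Guarantees}\label{sec:guarantee}

Set
\[
 \epsilon=\delta\sum_{t=1}^T L_t=\mathcal O\big(\lN^{-1/2}\big).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dynamics} and~\ref{as:reward} hold. For all team sizes,
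all initial joint states and every choice of $\alpha^*$,
\begin{equation}\label{eq:main}
 V_0(z_0)-\epsilon\;\le\;\min_{\psi\in\Psi^\full}J(\alpha^*,\psi)
 \;\le\;\lJ^\full\;\le\;V_0(z_0)+\epsilon .
\end{equation}
In particular, $\alpha^*$ is $2\epsilon$-optimal in the full-information game,
and
\begin{equation}\label{eq:recovered}
 \lJ^\markov\;\ge\;\min_{\psi\in\Psi^\markov}J(\alpha^*,\psi)
 \;\ge\;W_0-2\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Since $V_T=r_T$, every trajectory satisfies
\[
 \sum_{t=0}^T r_t(Z_t)-V_0(z_0)
 =\sum_{t=0}^{T-1}\big[r_t(Z_t)+V_{t+1}(Z_{t+1})-V_t(Z_t)\big].
\]
Replace $Z_{t+1}$ by $\Gamma_t(Z_t,\bar\pi_t,\bar\sigma_t)$ in the $t$-th
bracket. By Lemmas~\ref{lem:error} and~\ref{lem:lipschitz}, its expectation
changes by at most $L_{t+1}\delta$. Hence, for all $\phi$ and $\psi$,
\begin{equation}\label{eq:key}
 \Big|J(\phi,\psi)-V_0(z_0)
 -\sum_{t=0}^{T-1}\E\,A_t(Z_t,\bar\pi_t,\bar\sigma_t)\Big|\le\epsilon .
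\end{equation}

If $\phi=\alpha^*$, then $\bar\pi_t=\alpha_t^*(Z_t)$ at all occupied states. By
\eqref{eq:signs}, every advantage in \eqref{eq:key} is then nonnegative,
whatever Red does. This is the first inequality in \eqref{eq:main}. The second
is the definition of $\lJ^\full$. For the third, fix $\phi$ and let all Red
agents use the local policy $b_t(Z_t,\bar\pi_t)$, which is a function of the
history. By \eqref{eq:signs}, every advantage in \eqref{eq:key} is now
nonpositive.

Finally, \eqref{eq:recovered} follows because $\alpha^*\in\Phi^\markov$,
$\Psi^\markov\subseteq\Psi^\full$ and $W_0=\lJ^\full$.
\end{proof}

\begin{remark}
The estimates in \citep{guan} have $\kappa_t+1$ in place of $\kappa_t$, and
$|\X|$ and $|\Y|$ in place of their square roots. If the kernels do not depend
on $z$, then $\epsilon=\delta L_rT(T+1)/2$, whereas their Lipschitz constant
grows like $2^T$.
\end{remark}

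\subsection{Decentralized Lower Values}

Red's reply in the proof above uses $\bar\pi_t$, which depends on which Blue
agent is in which state. The same quantity enters Lemma~6 of \citep{guan}, but
a Markov Red team cannot in general compute it. What remains true for
$\lJ^\markov$ is the following.

\begin{corollary}\label{cor:markov}
Under Assumptions~\ref{as:dynamics} and~\ref{as:reward},
\[
 \lJ^\markov\;\ge\;\min_{\psi\in\Psi^\markov}J(\alpha^*,\psi)\;\ge\;
 \lJ^\markov-\big(\overline V_0(z_0)-V_0(z_0)\big)-2\epsilon .
\]
In particular, \eqref{eq:source} holds for Markov strategies whenever
$\overline V_0(z_0)=V_0(z_0)$.
\end{corollary}

\begin{proof}
Apply the first inequality in \eqref{eq:main} with the teams interchanged and
the rewards negated. It gives a Markov Red strategy that holds every Blue
strategy to $\overline V_0(z_0)+\epsilon$. Thus
$\lJ^\markov\le\overline V_0(z_0)+\epsilon$, while $\alpha^*$ secures
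$V_0(z_0)-\epsilon$.
\end{proof}

A Red team that remembers the past empirical distributions can estimate the
effect of $\bar\pi_t$ well enough, and the additional term disappears.

\begin{theorem}\label{thm:recall}
Under Assumptions~\ref{as:dynamics} and~\ref{as:reward}, for all team sizes,
all initial joint states and every choice of $\alpha^*$,
\[
 \lJ^\recall\;\ge\;\min_{\psi\in\Psi^\recall}J(\alpha^*,\psi)\;\ge\;
 \lJ^\recall-2\epsilon-\frac{C}{\sqrt{N_1}}\sum_{t=1}^TL_t ,
\]
where $C$ depends only on $T$ and $|\X|$.
\end{theorem}

The proof is given in Appendix~\ref{sec:appendix}.

\section{Counterexample}\label{sec:example}

Let $T=3$ and $\X=\Y=\U=\V=\{0,1\}$, and start every agent in state $0$. The
next state of a Blue agent is always its action. The next state of a Red agent
is $0$ at $t=0,1$, and is its action at $t=2$. The rewards are
\[
 r_0=r_1=r_2=0,\qquad r_3(\mu,\nu)=|\mu(1)-\nu(1)| .
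\]
Both assumptions hold, since the kernels do not depend on $z$ and $L_r=1$.

\begin{proposition}\label{prop:example}
In this game, $\lJ^\markov\ge1/2$ whenever $N_1$ is even. On the other hand,
every identical Markov Blue strategy $\phi$ satisfies
$\min_{\psi\in\Psi^\markov}J(\phi,\psi)\le\lN^{-1/2}$. Hence \eqref{eq:source},
read with $\lJ^{N*}=\lJ^\markov$ and $\psi\in\Psi^\markov$, fails for every
choice of $\alpha^*$.
\end{proposition}

\begin{proof}
Consider the following non-identical Markov strategy for Blue.
\begin{itemize}
 \item At $t=0$, agent $1$ plays a fair random bit $\zeta$ and all other agents
 play $0$. Then $\mu_1(1)=\zeta/N_1$.
 \item At $t=1$, agent $i$ reads $\zeta$ from $\mu_1$ and plays
 $(\zeta+i)\bmod2$. Then $\mu_2=(\frac12,\frac12)$.
 \item At $t=2$, agent $i$ plays $(X_{i,2}+i)\bmod2=\zeta$. Then
 $\mu_3(1)=\zeta$.
\end{itemize}
At $t=2$, each Markov Red agent observes its own state $0$ and the
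distributions $\mu_2=(\frac12,\frac12)$ and $\nu_2=(1,0)$, whatever the value
of $\zeta$. So $\nu_3$ is independent of $\zeta$. Since $\E|\zeta-a|=1/2$ for
every $a\in[0,1]$, the payoff is $1/2$ against every $\psi\in\Psi^\markov$.

Now let $\phi$ be identical and Markov. At $t=2$, let each Red agent play $1$
with probability $a=\sum_x\mu_2(x)\phi_2(1|x,Z_2)$, which is a function of
$Z_2$. Given the history, $\mu_3(1)$ and $\nu_3(1)$ both have mean $a$ and
variance at most $1/(4\lN)$. Therefore
$\E|\mu_3(1)-\nu_3(1)|\le\lN^{-1/2}$.
\end{proof}

\begin{remark}
With $a,a'$ ranging over $[0,1]$, this game has
$V_0=\max_a\min_{a'}|a-a'|=0$ and
$\overline V_0=\min_{a'}\max_a|a-a'|=1/2$. So the additional term in
Corollary~\ref{cor:markov} is attained in the limit. Moreover,
$W_0\le\epsilon\to0$ by Theorem~\ref{thm:main}, so $\lJ^\markov$ is not given
by the recursion \eqref{eq:W}.
\end{remark}

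\section{Conclusion}

For finite-horizon team games with finite spaces and Lipschitz data, the
payoff of the finite game equals the coordinator value plus a sum of expected
advantages, up to $\mathcal O(\lN^{-1/2})$. Blue can make all the advantages
nonpositive, and a fully informed Red can make them all nonpositive. This gives
the guarantee of \citet{guan} relative to the recursive value. Relative to the
decentralized max-min value, the guarantee holds with recall and can fail
without it.

\appendix
\section{Proof of the Guarantee with Recall}\label{sec:appendix}

\subsection{Variance under Count Constraints}

Given $H_t$, the Blue trajectories are independent apart from a bounded number
of constraints on their counts. The next lemma shows that such constraints
leave the variance of a sum at most linear. Its proof combines the standard
two-copy symmetrization with the sign-compatible decompositions used in integer
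programming \citep{graver}. We quote one classical fact, Gordan's lemma
\citep[Theorem~16.4]{schrijver}: \emph{every rational polyhedral cone contains
finitely many integer vectors such that each integer vector in the cone is a
nonnegative integer combination of them.}

\begin{lemma}\label{lem:variance}
For each $k\ge1$ there is a constant $C_k$ with the following property. Let
$\xi_1,\dots,\xi_n$ be independent random elements of a finite set $S$, not
necessarily with the same law. Let $s:S\to\{0,1\}^k$ and $a_i:S\to[0,1]$. If
the event $E=\{\sum_is(\xi_i)=c\}$ has positive probability, then
\[
 \operatorname{Var}\Big(\sum_ia_i(\xi_i)\,\Big|\,E\Big)\le C_k\,n .
\]
\end{lemma}

\begin{proof}
\emph{Reduction to signs.}
Let $\xi$ and $\xi'$ be independent samples from the conditional law. Twice the
variance equals $\E\big(\sum_i[a_i(\xi_i)-a_i(\xi_i')]\big)^2$. Fix a linear
order on $S$, and condition from now on upon all the elements
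$e_i=\max\{\xi_i,\xi_i'\}$ and $e_i'=\min\{\xi_i,\xi_i'\}$. Let $\theta_i$ be
$1$ if $\xi_i>\xi_i'$, be $-1$ if $\xi_i<\xi_i'$, and be an independent fair
sign otherwise. Put
\[
 \tau_i=s(e_i)-s(e_i')\in D:=\{-1,0,1\}^k,\qquad
 \lambda_i=a_i(e_i)-a_i(e_i')\in[-1,1].
\]
Swapping $\xi_i$ with $\xi_i'$ changes neither the product of the unconditioned
probabilities of the two samples nor the total
$\sum_i[s(\xi_i)+s(\xi_i')]=2c$. Hence $\theta$ is uniform on
$\{\theta\in\{\pm1\}^n:\sum_i\theta_i\tau_i=0\}$. It suffices to bound
$\E(\sum_i\lambda_i\theta_i)^2$ by a multiple of $n$ that depends only on $k$.

\emph{Reduction to block sums.}
For $\tau\in D$, let $I_\tau=\{i:\tau_i=\tau\}$, $n_\tau=|I_\tau|$ and
$m_\tau=\sum_{i\in I_\tau}\theta_i$. By symmetry, $\E\,\theta_i\theta_j$ has a
common value $\gamma\in[-1,1]$ for distinct $i,j\in I_\tau$ (take $\gamma=0$ if
$n_\tau\le1$). Thus
\[
 \E\Big(\sum_{i\in I_\tau}\lambda_i\theta_i\Big)^2
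 =(1-\gamma)\sum_{i\in I_\tau}\lambda_i^2
 +\gamma\Big(\sum_{i\in I_\tau}\lambda_i\Big)^2 .
\]
This is at most $2n_\tau$ if $\gamma\le0$, and at most
$(1-\gamma)n_\tau+\gamma n_\tau^2=\E\,m_\tau^2$ otherwise. By Cauchy--Schwarz,
\begin{equation}\label{eq:blocks}
 \E\Big(\sum_i\lambda_i\theta_i\Big)^2\le3^k\big(2n+\E|m|^2\big),
\end{equation}
where $|m|$ is the Euclidean norm of $m=(m_\tau)_{\tau\in D}$.

\emph{Halving the block sums.}
The vector $m$ lies in the lattice
$K=\{m\in\mathbb Z^D:\sum_\tau m_\tau\tau=0\}$, which depends only on $k$. Its
law on $K$ is proportional to
\[
 w(m)=\prod_{\tau\in D}\binom{n_\tau}{(n_\tau+m_\tau)/2},
\]
where a binomial coefficient is zero unless its lower entry is an integer
between $0$ and $n_\tau$. For each closed orthant, use Gordan's lemma to fix
finitely many generators of the points of $K$ in that orthant. For each
$m\in K$, choose a representation $m=\sum_j\ell_j\omega_j$ with integers
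$\ell_j\ge0$ and generators $\omega_j$ from a single orthant, and set
\[
 m'=\sum_j\big(\ell_j-2\lfloor\ell_j/4\rfloor\big)\omega_j\in K .
\]
Then $m'_\tau\equiv m_\tau\pmod2$ and $|m'_\tau|\le|m_\tau|$ for every $\tau$.
Each coefficient is within $3/2$ of $\ell_j/2$, so $|m'-m/2|\le R$ for some $R$
depending only on $k$. In particular, the map $m\mapsto m'$ is at most
$B$-to-one, where $B=(4R+1)^{|D|}$.

For $2\le\ell\le n_\tau$ with $\ell\equiv n_\tau\pmod2$, lowering $|m_\tau|$
from $\ell$ to $\ell-2$ multiplies the corresponding binomial coefficient by
\[
 \frac{n_\tau+\ell}{n_\tau-\ell+2}\;\ge\;1+\frac{2\ell-2}{n}
 \;=\;1+\frac{\ell^2-(\ell-2)^2}{2n}.
\]
Multiplying these factors over all the steps from $m$ to $m'$ gives
\[
 w(m')\ge w(m)\Big(1+\frac{|m|^2-|m'|^2}{2n}\Big).
\]
We sum over $m\in K$ and use $\sum_mw(m')\le B\sum_mw(m)$ to obtain
$\E(|m|^2-|m'|^2)\le2Bn$. Since $|m'|^2\le|m|^2/2+2R^2$, it follows that
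$\E|m|^2\le4Bn+4R^2$. Together with \eqref{eq:blocks}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recall}}

\begin{proof}
The first inequality holds because $\alpha^*\in\Phi^\recall$. By
Theorem~\ref{thm:main}, $\alpha^*$ secures $V_0(z_0)-\epsilon$. It therefore
suffices to find, for each $\phi\in\Phi^\recall$, a reply
$\psi\in\Psi^\recall$ with
\begin{equation}\label{eq:goal}
 J(\phi,\psi)\le V_0(z_0)+\epsilon+\frac{C}{\sqrt{N_1}}\sum_{t=1}^TL_t .
\end{equation}

Fix $t<T$ and a sequence $h=(z_0,\dots,z_t)$ of pairs of empirical
distributions. Let $\xi_i$ consist of the states of Blue agent $i$ up to time
$t$ and its actions before time $t$. Let $Q_i^h$ be the law that $\xi_i$ would
have if the fixed sequence $h$ were fed into the agent's strategy and
transition kernels. Let $E_h$ be the event that the empirical distributions of
the trajectories $\xi_i$ agree with the Blue part of $h$. This event has the
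form in Lemma~\ref{lem:variance} with $k=T|\X|$: the vector $s(\xi_i)$ lists
the indicators of the agent's state at times $0,\dots,t$, padded with zeros.

Against any $\psi\in\Psi^\recall$, a history with $H_t=h$ has probability
$\prod_iQ_i^h(\xi_i)$ times a factor that depends only on $h$ and the Red
trajectories. The condition $H_t=h$ likewise splits into $E_h$ and a condition
on the Red trajectories. So whenever $H_t=h$ has positive probability, the
conditional law of $(\xi_i)_i$ is $\bigotimes_iQ_i^h$ conditioned on $E_h$.
This law does not depend on $\psi$.

For fixed $h$, the averaged policy $\bar\pi_t$ is a function of $(\xi_i)_i$.
Let $\hat\pi_t(h)$ be its mean under the law just described, or any local
policy if $E_h$ has probability zero. Since $F_t$ is affine in the policy,
$F_t(z_t,\hat\pi_t(h))$ is the conditional mean of $F_t(z_t,\bar\pi_t)$. By
\eqref{eq:mean}, each coordinate of the latter has the form
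$N_1^{-1}\sum_ia_i(\xi_i)$ with $0\le a_i\le1$. Lemma~\ref{lem:variance} now
gives, against every $\psi\in\Psi^\recall$,
\[
 \tfrac12\,\E\big\|F_t(Z_t,\bar\pi_t)-F_t(Z_t,\hat\pi_t(H_t))\big\|_1
 \le\frac{C}{\sqrt{N_1}},\qquad C=\tfrac12|\X|\sqrt{C_{T|\X|}} .
\]

Let all Red agents use the local policy $\sigma_t=b_t(Z_t,\hat\pi_t(H_t))$.
This defines a strategy $\psi\in\Psi^\recall$. By Lemma~\ref{lem:lipschitz} and
\eqref{eq:signs},
\[
 \E\,A_t(Z_t,\bar\pi_t,\bar\sigma_t)
 \le\E\,A_t\big(Z_t,\hat\pi_t(H_t),\sigma_t\big)+\frac{CL_{t+1}}{\sqrt{N_1}}
 \le\frac{CL_{t+1}}{\sqrt{N_1}} .
\]
Substituting this into \eqref{eq:key} yields \eqref{eq:goal}.
\end{proof}

\begin{remark}
Under this reply, a Red agent uses only its current state and $H_t$. So
Theorem~\ref{thm:recall} also holds when the agents of both teams observe just
these data, which is the form of mean-field sharing used by
\citet{subramanian}.
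\end{remark}

\begin{thebibliography}{99}

\bibitem[Arabneydi and Mahajan(2014)]{arabneydi}
J.~Arabneydi and A.~Mahajan.
Team optimal control of coupled subsystems with mean-field sharing.
In \emph{53rd IEEE Conference on Decision and Control}, 2014.

\bibitem[Bavly and Neyman(2014)]{bavly}
G.~Bavly and A.~Neyman.
Online concealed correlation and bounded rationality.
\emph{Games and Economic Behavior}, 88:71--89, 2014.

\bibitem[Gossner and Tomala(2007)]{gossner}
O.~Gossner and T.~Tomala.
Secret correlation in repeated games with imperfect monitoring.
\emph{Mathematics of Operations Research}, 32(2):413--424, 2007.

\bibitem[Graver(1975)]{graver}
J.~E. Graver.
On the foundations of linear and integer linear programming I.
\emph{Mathematical Programming}, 9:207--226, 1975.

\bibitem[Guan et~al.(2023)]{guan}
Y.~Guan, M.~Afshari, and P.~Tsiotras.
Zero-sum games between large-population teams: Reachability-based analysis
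under mean-field sharing. arXiv:2303.12243, 2023.

\bibitem[Jeloka et~al.(2025)]{jeloka}
B.~Jeloka, Y.~Guan, and P.~Tsiotras.
Learning large-scale competitive team behaviors with mean-field interactions.
arXiv:2504.21164, 2025.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{19th International Conference on Machine Learning}, 2002.

\bibitem[Motte and Pham(2022)]{motte}
M.~Motte and H.~Pham.
Quantitative propagation of chaos for mean field Markov decision process with
common noise. arXiv:2207.12738, 2022.

\bibitem[Nayyar et~al.(2013)]{nayyar}
A.~Nayyar, A.~Mahajan, and D.~Teneketzis.
Decentralized stochastic control with partial history sharing: A common
information approach.
\emph{IEEE Transactions on Automatic Control}, 58(7):1644--1658, 2013.

\bibitem[Schrijver(1986)]{schrijver}
A.~Schrijver.
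\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Shao et~al.(2024)]{shao}
K.~Shao, J.~Shen, and M.~Lauri\`ere.
Reinforcement learning for finite space mean-field type games.
arXiv:2409.18152, 2024.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100,
1953.

\bibitem[Subramanian et~al.(2023)]{subramanian}
J.~Subramanian, A.~Kumar, and A.~Mahajan.
Mean-field games among teams. arXiv:2310.12282, 2023.

\end{thebibliography}
\end{document}
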